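# A Glass Transition Obstructs Thermodynamic Integration in Overspecified Gaussian PARAFAC

Claude

*Autonomous unpublished manuscript*

**Abstract**—Choosing a PARAFAC rank by marginal likelihood requires integrating over models whose rank is too large. We show that these models are spin glasses even when the signal is strong. We consider cubic three-way tensors of side about $n$, fixed ranks, standard Gaussian priors, and Gaussian noise of known level $\sigma=o(n)$ with $\log(n/\sigma)=o(n)$. For every fitted rank above the true one, the path of power posteriors has a phase transition at the same temperature $t_c\approx0.814$. We prove unconditionally that thermodynamic integration with invariant local moves, including blocked Gibbs updates, cannot follow the path to this point in $e^{cn}$ steps. Its running estimate falls short by $cn$ nats at one of two fixed temperatures. For one surplus component, we also show that accurately approximating the marginal likelihood itself takes exponential time, provided that tensor PCA at constant signal-to-noise ratio does.

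**Index Terms**—PARAFAC, marginal likelihood, thermodynamic integration, spin glasses, computational lower bounds.

## I. INTRODUCTION

A PARAFAC model of rank $R$ describes a three-way array $\mathbf X$ through factor matrices $\theta=(\mathbf A,\mathbf B,\mathbf C)$ with $R$ columns each:

$$x_{ijl}\approx\hat x_{ijl}=\sum_{s=1}^R a_{is}b_{js}c_{ls}.\tag{1}$$

Nguyen, Şimşekli, Richard and Cemgil [1] proposed to choose $R$ by stochastic thermodynamic integration (STI), which estimates each marginal likelihood by sampling along a path from the prior to the posterior. Their bias bound concerns a fixed model. It does not say how the required effort grows with the size of the tensor.

Earlier theory leaves this question open for two reasons. First, results on overspecified models, such as bounds on learning coefficients [2] or the emptying of surplus mixture components [3], fix the dimension and do not address computation. Second, known barriers to sampling and tempering come from a signal that is hard to locate [4], from specially structured targets [5], [6], or from a spin glass whose temperature is chosen to be low [7], [8]. They do not show that a posterior stays difficult after a strong signal has been found.

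We show that it does, as soon as the fitted rank exceeds the true rank. Informally, a surplus component shrinks until it sees only noise, and its weight then acts as the inverse temperature of a three-spin glass. The noise-averaged likelihood ratio does not depend on this weight, whereas the prior volume grows like its $n$th power. The weight therefore rises until the noise average ceases to describe the data, which happens in the glass phase.

For cubic Gaussian models of fixed rank, we locate this transition exactly and prove an exponential lower bound for local annealing up to it. With one surplus component and a hardness assumption, we obtain a lower bound for arbitrary algorithms. Our proofs build on planting [8], [9], the Franz–Parisi potential [10], Subag's multi-replica method [11], and a comparison theorem of Bates and Sohn [12]. That slow annealing remains in the wrong glassy state is a familiar prediction in physics [13].

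## II. PRELIMINARIES

### A. Probabilistic formulation

Fix a true rank $R_0\ge0$ and a fitted rank $R=R_0+k$ with $k\ge1$. All three sides have length $n+R_0$. The model is

$$a_{is},b_{js},c_{ls}\sim\mathcal N(0,1),\qquad x_{ijl}\mid\theta\sim\mathcal N(\hat x_{ijl},\sigma^2),\tag{2}$$

with independent entries. The data are drawn from (2) with rank $R_0$, and $\sigma W$ denotes their noise. Throughout, $n\to\infty$ and

$$\epsilon:=\sigma/n\to0,\qquad \log(1/\epsilon)=o(n).\tag{3}$$

This includes every constant noise level. We write w.h.p. for "with probability tending to one".

Let $U_1,U_2,U_3$ be the column spaces of the true factors. Let $P$ be the orthogonal projection onto $U_1^\perp\otimes U_2^\perp\otimes U_3^\perp$, where the data contain only noise.

### B. Thermodynamic integration

Define $z_R(t)=\int p(\mathbf X|\theta)^tp(\theta)\,d\theta$, so that $z_R(1)=p(\mathbf X|R)$. Let $\Pi_t$ be the corresponding power posterior and $\langle\cdot\rangle_t$ its expectation. As in [1], we call $t$ the temperature.

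A *run* has a schedule $0\le t_0\le\dots\le t_N$. It starts from $\theta_0\sim\Pi_{t_0}$ and obtains $\theta_m$ from $\theta_{m-1}$ by any Markov kernel that leaves $\Pi_{t_m}$ invariant. The schedule and kernels may depend on the data and on the true factors. The running estimate is

$$\log\hat z(t_m)=\log z_R(t_0)+\sum_{l<m}(t_{l+1}-t_l)\log p(\mathbf X|\theta_l).\tag{4}$$

Induction on $m$ gives the annealed importance sampling identity [14]:

$$\mathbb E\big[\hat z(t_m)\mathbf 1\{\theta_m\in\mathcal B\}\big]=z_R(t_m)\,\Pi_{t_m}(\mathcal B).\tag{5}$$

## III. A GLASS TRANSITION ON THE THERMODYNAMIC PATH

Define

$$\lambda_c^2=3\min_{0<q<1}\frac{-\log(1-q)-q}{q^3}\approx4.367,\qquad t_c=\frac{\lambda_c^2}{1+\lambda_c^2}\approx0.814,$$

and

$$\psi_n(t)=\frac1{kn}\log\frac{z_R(t)}{z_{R_0}(t)}-\log\epsilon,\qquad \psi(t)=1-\tfrac12\log\big(t(1-t)\big).$$

**Theorem 1.** *Assume (2), (3) and $R>R_0$.*

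*(a) For $t\in[1/2,t_c]$, $\psi_n(t)\to\psi(t)$ in probability.*

*(b) For $t\in(t_c,1)$, there is $\delta>0$ with $\psi_n(t)\le\psi(t)-\delta$ w.h.p. Moreover, $\psi_n(1)=O(1)$ w.h.p.*

*(c) The quantity $\mathbb E_W\|\langle P\hat{\mathbf X}\rangle_t\|^2/(n\sigma^2)$ converges in probability to $0$ for $t\in[1/2,t_c]$, and to $k$ for $t=1$.*

Thus the normalized log partition function leaves an analytic branch at a temperature that depends on neither the ranks nor the noise level. Part (c) describes what changes. Up to $t_c$, the surplus components average out. In the posterior, they are frozen onto particular features of the noise.

## IV. AN EXPONENTIAL LOWER BOUND FOR LOCAL ANNEALING

Call a move *$c$-local* if every rank-one term of the new state has, in at least one mode, a vector within angle $c$ of the same-mode vector of some old term, up to sign. This is a weak requirement, since the other two modes may be redrawn arbitrarily. It holds for every update of a single factor matrix and for sufficiently short Langevin steps.

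**Theorem 2.** *Assume (2), (3) and $R>R_0$. There are $t_*\in(1/2,t_c)$ and $c>0$, depending only on $R_0$ and $R$, such that w.h.p. the data have the following property. Take any run with $N\le e^{cn}$ whose schedule contains $t_*$ and ends at $t_c$. Then, with probability at least $1-e^{-cn}$, either some move after $t_*$ is reached is not $c$-local, or*

$$\min_{t\in\{t_*,t_c\}}\big[\log\hat z(t)-\log z_R(t)\big]<-cn.\tag{6}$$

Any schedule from $0$ to $1$ can be made to contain $t_*$ and $t_c$ by inserting identity kernels, so the theorem applies to its initial segment. It also applies to a run that receives an exact sample at $t_*$. Such a run loses $cn$ nats on $[t_*,t_c]$, so its marginal likelihood is wrong even if all other parts of the integral are supplied exactly.

*Remark.* Theorem 2 does not exclude that the error of a continued run cancels between $t_c$ and $1$. It also assumes invariant kernels and the estimate (4), which idealize the unadjusted samplers and sample averages of [1]. The next result concerns $t=1$ and does not need these idealizations.

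## V. EXTENDING THE BOUND TO ARBITRARY ALGORITHMS

Algorithms use real arithmetic and Gaussian random numbers, and $\sigma$ is assumed computable in polynomial time. Let $G$ be a standard Gaussian $n\times n\times n$ tensor and $x_*$ an independent, uniformly random rank-one tensor of unit norm.

**Assumption H.** *For each constant $\Lambda$ there is $c>0$ such that no algorithm running in time $e^{cn}$ distinguishes $G$ from $G+\Lambda\sqrt n\,x_*$ with vanishing error along any subsequence.*

This is the constant-signal endpoint, in nonsymmetric form, of the conjectured time–signal tradeoff for tensor PCA [15], [16]. It is stronger than polynomial-time hardness.

**Theorem 3.** *Assume (2), (3), Assumption H and $R=R_0+1$. There is $c>0$ such that the following holds for every algorithm running in time $e^{cn}$, even if it is given the true factors. Probabilities include the draw of the data.*

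*(a) For all large $n$, its output differs from $\log p(\mathbf X|R)$ by more than $c$ with probability greater than $c$.*

*(b) If it outputs a pair $(\theta,\hat z)$, with $\hat z\geq0$, that satisfies (5) at $t=1$, then $\log\hat z\le\log p(\mathbf X|R)-cn$ w.h.p.*

*(c) If it samples $\theta$ from a data-dependent law $\nu$, then $\mathrm{KL}(\nu\|\Pi_1)\ge cn$ w.h.p.*

Part (a) covers STI with any subsampling or preconditioning. Part (b) covers annealed importance sampling along any path. Part (c) says that the variational lower bound of any efficiently samplable law loses $cn$ nats.

*Remark.* By Theorem 1, the log Bayes factor of $R$ against $R_0$ is $-kn\log(n/\sigma)+O(n)$. An error of order $n$ therefore need not change the selected rank. Our lower bounds concern the value of the integral and the posterior, not the identification of $R_0$.

All proofs are given in the supplementary document below.

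## VI. CONCLUSION

In cubic Gaussian PARAFAC models with a strong signal, surplus components drive themselves into a glass phase. This stops local annealing from following the thermodynamic path in subexponential time. Under Assumption H, it makes the marginal likelihood at rank $R_0+1$ exponentially hard to approximate. The non-negative Poisson model used in the experiments of [1] remains open.

## REFERENCES

[1] T. H. Nguyen, U. Şimşekli, G. Richard, and A. T. Cemgil, "Efficient Bayesian model selection in PARAFAC via stochastic thermodynamic integration," *IEEE Signal Process. Lett.*, 2018.

[2] N. Yoshida and S. Watanabe, "Upper bound of real log canonical threshold of tensor decomposition and its application to Bayesian inference," arXiv:2303.05731.

[3] J. Rousseau and K. Mengersen, "Asymptotic behaviour of the posterior distribution in overfitted mixture models," *J. R. Stat. Soc. B*, vol. 73, 2011.

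[4] A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang, "On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions," arXiv:2209.02001.

[5] N. Bhatnagar and D. Randall, "Torpid mixing of simulated tempering on the Potts model," in *SODA*, 2004.

[6] O. Chehab, A. Korba, A. Stromme, and A. Vacher, "Provable convergence and limitations of geometric tempering for Langevin dynamics," arXiv:2410.09697.

[7] G. Ben Arous and A. Jagannath, "Spectral gap estimates in mean field spin glasses," *Commun. Math. Phys.*, vol. 361, 2018.

[8] A. El Alaoui, A. Montanari, and M. Sellke, "Shattering in pure spherical spin glasses," arXiv:2307.04659.

[9] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *FOCS*, 2008.

[10] S. Franz and G. Parisi, "Recipes for metastable states in spin glasses," *J. Phys. I France*, vol. 5, 1995.

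[11] E. Subag, "TAP approach for multi-species spherical spin glasses I: General theory," arXiv:2111.07132.

[12] E. Bates and Y. Sohn, "Balanced multi-species spin glasses," arXiv:2507.06522.

[13] F. Krzakala and L. Zdeborová, "Following Gibbs states adiabatically: The energy landscape of mean-field glassy systems," *EPL*, vol. 90, 2010.

[14] R. M. Neal, "Annealed importance sampling," *Stat. Comput.*, vol. 11, 2001.

[15] A. S. Wein, A. El Alaoui, and C. Moore, "The Kikuchi hierarchy and tensor PCA," arXiv:1904.03858.

[16] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[17] M. Talagrand, "Free energy of the spherical mean field model," *Probab. Theory Relat. Fields*, vol. 134, 2006.

[18] W.-K. Chen, "The Aizenman–Sims–Starr scheme and Parisi formula for mixed p-spin spherical models," *Electron. J. Probab.*, vol. 18, 2013.

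[19] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

# SUPPLEMENTARY DOCUMENT

## S-I. NOTATION AND CITED RESULTS

Write $r=R_0$. The constants $c,C$ may change from line to line and do not depend on $n$ or $\sigma$.

Divide all factor matrices by $\sqrt n$, so that the prior $\pi$ has entries $\mathcal N(0,1/n)$. Let $T=\sum_jT_j$ and $T_0=\sum_jT_{0j}$ be the rescaled fitted and true tensors. We condition on the true factors and assume that their Gram matrices are within $n^{-1/4}$ of the identity, which holds w.h.p. Put

$$\Delta=\frac{T-T_0}{\epsilon},\qquad H(E)=\frac{W\cdot E}{\sqrt n},\qquad \ell(E)=n\Big(H(E)-\tfrac12\|E\|^2\Big).$$

Then $P\hat{\mathbf X}=\sigma\sqrt n\,P\Delta$. Also $\log p(\mathbf X|\theta)=\ell(\Delta)$ up to a term that depends on neither $\theta$ nor $R$. We drop this term, which affects no ratio and no estimation error.

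Let $K$ be the maximum of $H$ over unit rank-one tensors, and let $\mathcal E=\{K\le5\}$. The Sudakov–Fernique inequality gives $\mathbb EK\le3+o(1)$, so $\mathbb P(\mathcal E^c)\le e^{-n}$ by Gaussian concentration. If $E$ lies in a product of three $m$-dimensional spaces, expansion in orthonormal bases gives

$$|H(E)|\le m^{3/2}K\|E\|.\tag{7}$$

Let $\mathbb S$ be the product of the unit spheres of the spaces $U_i^\perp\cong\mathbb R^n$, with uniform law $\tau$. We identify $x\in\mathbb S$ with $x^1\otimes x^2\otimes x^3$ and write $\mathcal C_a(y)=\{x\in\mathbb S:x\cdot y\ge a\}$.

A spherical model of total dimension $N$ has a centered Gaussian Hamiltonian with covariance $N\xi(\text{overlaps})$. Here $\xi$ is a polynomial with nonnegative coefficients and no constant term. Its free energy is $N^{-1}$ times its expected log partition function. We use four known results.

- **F1** [17], [18]. On one sphere, the free energy has a limit $F(\xi)$. For $\xi(q)=bq^3$, we have $F(\xi)=b/2$ if and only if $bq^3+q+\log(1-q)\le0$ on $[0,1)$.
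- **F2** [12, Thm. 1.3]. On three spheres of equal dimension, with $\xi$ symmetric, the lower limit of the free energy is at least $F(q\mapsto\xi(q,q,q))$.
- **F3** [11, Lemma 12 and (2.15)]. Suppose $\xi$ has no linear terms. Restricting a fixed number of replicas to have all pairwise overlaps in $[-\eta,\eta]$, with $\eta>0$ fixed, changes their expected log partition function by $o(N)$.
- **F4** [19]. For standard Gaussian vectors $G,G'$ with correlation in $[0,1/2]$ and functions $f,g\ge0$, we have $\mathbb E[f(G)g(G')]\ge(\mathbb E\sqrt f)^2(\mathbb E\sqrt g)^2$.

## S-II. THE SURPLUS COMPONENTS SHRINK

**Lemma 1.** *Let $R\ge r$ and $t\in[1/2,1]$.*

*(i) $\Pi_t(\|\Delta\|>s)\le e^{-ns^2/16}$ for all $s\ge C(1+K)$.*

*(ii) There is a set $\mathcal L_0$, independent of $t$, with $\Pi_t(\mathcal L_0^c)\le e^{-n}$ on $\mathcal E$. On $\mathcal L_0$ we have $\|\Delta\|\le C$ and, after relabeling,*

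$$\|T_j-T_{0j}\|\le C\epsilon\quad(j\le r),\qquad c\epsilon\le\|PT_j\|\le\|T_j\|\le C\epsilon\quad(j>r).$$

*Proof.* Write $\mathrm{vol}\,\mathbf A=\det(\mathbf A^\top\mathbf A)^{1/2}$. Let $\mathbf A_\perp$ be the projection of $\mathbf A$ onto $U_1^\perp$, and similarly in the other modes. Put

$$V=\mathrm{vol}\,\mathbf A_\perp\;\mathrm{vol}\,\mathbf B_\perp\;\mathrm{vol}\,\mathbf C_\perp,\qquad\rho=\|T-T_0\|,\qquad d=R+2r.$$

Let $h_i\le1$ be the volume of the $i$th factor matrix after its columns are normalized. We first show that

$$V\le4^r\rho^dh_i\qquad(i=1,2,3).\tag{8}$$

Let $\odot$ denote the columnwise tensor product. The case $i=3$ follows by combining three inequalities, and the other cases follow by symmetry.

1. The matrix $\mathbf A_\perp(\mathbf B\odot\mathbf C)^\top$ is a projected unfolding of $T-T_0$. Hence $\mathrm{vol}\,\mathbf A_\perp\,\mathrm{vol}(\mathbf B\odot\mathbf C)\le\rho^R$.
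2. Gram–Schmidt gives $\mathrm{vol}(\mathbf B\odot\mathbf C)\ge\mathrm{vol}\,\mathbf B\prod_j\|\mathbf c_j\|$, which is Oppenheim's inequality.
3. The nonzero singular values of the unfoldings of $T_0$ exceed $1/2$, so every unit vector of $U_2$ is within $2\rho$ of the range of $\mathbf B$. Thus $r$ principal angles have sine at most $2\rho$, and $\mathrm{vol}\,\mathbf B_\perp\le(2\rho)^r\mathrm{vol}\,\mathbf B$. The same holds for $\mathbf C$.

Under $\pi$, each factor of $V$ is a product of independent variables $\chi_{n-j}/\sqrt n$ with $0\le j<R$. Their negative moments of order $n-R$ are at most $C^n$. By Markov's inequality and (3),

$$\pi(V\le v\epsilon^d)\le C^nv^{n-R}\epsilon^{dn}\qquad(v>0).\tag{9}$$

Now place $3r$ columns within $c\epsilon$ of the true ones, and the other columns within $c\epsilon^{1/3}$ of zero. This shows $\pi(\|\Delta\|\le1)\ge c^n\epsilon^{dn}$. By (7), $z_R(t)\ge e^{-C(1+K)n}\epsilon^{dn}$.

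For $s\ge C(1+K)$, the shell $s<\|\Delta\|\le2s$ has $t\ell\le-ns^2/8$. Its prior mass is at most $(Cs)^{Cn}\epsilon^{dn}$ by (8) and (9). Summing over dyadic shells proves (i).

Define $\mathcal L_0=\{\|\Delta\|\le s_0,\ V\ge v_0\epsilon^d\}$. By (i) and (9), it has the required mass for large $s_0$ and small $v_0$. On it, (8) gives $h_i\ge c$, so the normalized factor matrices $\hat{\mathbf A},\hat{\mathbf B},\hat{\mathbf C}$ have bounded left inverses.

Contract the first mode of $T-T_0$ with the vector dual to the $s$th true column. This gives

$$\mathbf b_{0s}\mathbf c_{0s}^\top=\hat{\mathbf B}D_s\hat{\mathbf C}^\top+O(\epsilon)$$

with $D_s$ diagonal. As $D_s$ is within $O(\epsilon)$ of rank one, all its entries except one are $O(\epsilon)$. The exceptional indices are distinct, because the matrices on the left are nearly orthogonal.

After relabeling, $T_{0s}=d_s\,\mathbf a_{0s}\otimes\hat{\mathbf b}_s\otimes\hat{\mathbf c}_s+O(\epsilon)$ for scalars $d_s$. Substitute this into $T-T_0$ and contract the second mode with the dual of $\hat{\mathbf b}_j$. This gives both upper bounds in (ii).

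Finally, $\|PT_j\|\le C\epsilon^3$ for $j\le r$, and Hadamard's inequality gives $V\le\prod_j\|PT_j\|$. The lower bound follows. ∎

## S-III. INTEGRATING OUT THE SIGNAL

Write the surplus terms as $\epsilon S_1,\dots,\epsilon S_k$, with $S=\sum_jS_j$ and $PS_j=\omega_jx_j$, where $x_j\in\mathbb S$. Fix $L\ge3$ so that $2/L\le\omega_j\le\|S_j\|\le L/2$ on $\mathcal L_0$. For a large constant $L'$, let $\mathcal L\supset\mathcal L_0$ be the set where, after relabeling,

$$\|T_j-T_{0j}\|\le L'\epsilon\ \ (j\le r),\qquad\|S_j\|\le2L,\quad\omega_j\in[1/L,L]\ \ (j\le k).$$

On $\mathcal L$ we have $P\Delta=PS+O(\epsilon^2)$. If $\mathcal B$ is a condition on the surplus terms, $\Pi_t(\mathcal B)$ will mean $\Pi_t(\mathcal L\cap\mathcal B)$. Define a probability measure on $([1/L,L]\times\mathbb S)^k$, depending only on $PW$, by

$$d\Gamma_t=Y_t^{-1}e^{t\ell(\sum_j\omega_jx_j)}\prod_j\omega_j^n\,d\omega_j\,d\tau(x_j).$$

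Let $\tilde\Gamma_t$ extend $\Gamma_t$ by the prior conditional law of the $S_j$ given the $PS_j$, restricted to $\|S_j\|\le2L$.

Let $\mathcal T$ be the sum of the tangent spaces to the rank-one tensors at the $T_{0j}$. It is orthogonal to the range of $P$, so $Q=1-P-P_{\mathcal T}$ is a projection.

For $y\in\mathbb S$, let $P_y$ project onto $\bigotimes_i(U_i\oplus\mathbb Ry^i)$. It preserves $\mathcal T$ and the range of $P$, so it commutes with $Q$. In particular, $QS_j$ lies in the range of $P_{x_j}$, and (7) applies to $QS$.

**Lemma 2.** *Fix $t\in[1/2,1]$.*

*(i) W.h.p., $z_R(t)/z_r(t)=e^{o(n)}(e^{3/2}\epsilon)^{kn}Y_t$.*

*(ii) On $\mathcal E$, the law of the surplus terms satisfies $d\Pi_t\le e^{o(n)+t\ell(QS)}d\tilde\Gamma_t$. For any set $\mathcal B$ of pairs $(\omega_j,x_j)$ chosen as a function of $PW$, we have $\Pi_t(\mathcal B)\le e^{o(n)}\Gamma_t(\mathcal B)$ w.h.p.*

*(iii) For each $\eta>0$ there is $\delta>0$ such that w.h.p.*

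$$\Gamma_t\big(\big|\,\|PS\|^2-H(PS)-k/t\,\big|>\eta\big)\le e^{-\delta n}.$$

*Proof.* Take a tensor product of three independent $\mathcal N(0,I_m/n)$ vectors, with $m\in\{n,n+r\}$. In logarithmic coordinates for their lengths, one finds that its norm has density

$$\kappa_n\,e^{3n/2}w^{m-1}g(nw^{2/3}),\qquad g(a)=\int_{\mathbb R^2}e^{-a(e^{2u}+e^{2v}+e^{-2u-2v})/2}\,du\,dv,\tag{10}$$

where $\log\kappa_n=O(\log n)$. The function $\log g$ is convex and decreasing, and $e^{-C(1+a)}\le g(a)\le C/a$.

Parametrize a tensor near $T_{0j}=w\,u^1\otimes u^2\otimes u^3$ as $(w+\epsilon s)\bigotimes_i(u^i+\epsilon e^i)$ with $e^i\perp u^i$. Collect these coordinates, for all $j\le r$, in a vector $\mathbf e$. Its domain lies between the balls of radii $L'/C$ and $CL'$.

On this domain, the prior density of $\mathbf e$ varies by a factor $e^{O(\epsilon n)}$. Indeed, the directions have densities proportional to $(1+\epsilon^2\|e^i\|^2)^{-(n+r)/2}$, and the logarithm of (10) is $O(n)$-Lipschitz near $1$.

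Moreover, $\Delta=S+D\mathbf e+O(\epsilon)$, where $D$ maps linearly onto $\mathcal T$ and has singular values $1+o(1)$. The remainder has bounded rank, so on $\mathcal E$ it changes $\ell$ by $o(n)$.

The integral over $\mathbf e$ is therefore Gaussian up to a factor $e^{o(n)}$. That Gaussian has bounded mean and covariance of bounded trace, so for large $L'$ the domain holds half of its mass. Completing the square replaces $\ell(\Delta)$ by

$$\ell(S)+\tfrac12\|P_{\mathcal T}(W-\sqrt nS)\|^2=\tfrac12\|P_{\mathcal T}W\|^2+\ell(PS)+\ell(QS).$$

The same calculation with $S=0$ evaluates $z_r(t)$, by Lemma 1. Relabelings contribute a constant factor. Hence, on $\mathcal E$ and uniformly over sets $\mathcal B$ of surplus terms allowed in $\mathcal L$,

$$\frac{z_R(t)}{z_r(t)}\,\Pi_t(\mathcal B)=e^{o(n)}\int_{\mathcal B}e^{t\ell(PS)+t\ell(QS)}\,d\pi.\tag{11}$$

By (10) and (3), each pair $(\omega_j,x_j)$ has prior density $e^{o(n)}(e^{3/2}\epsilon\omega_j)^n$ on $[1/L,L]\times\mathbb S$. The ratio $\omega_j/\|S_j\|$ is independent of $(\|S_j\|,x_j)$ and exceeds $1-n^{-1/2}$ w.h.p. Restricting to this event therefore leaves the density formula unchanged, by (10) with $m=n+r$, and it makes $\ell(QS)=o(n)$.

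For conditions $\mathcal B$ on the pairs, (11) is thus at least $e^{-o(n)}(e^{3/2}\epsilon)^{kn}Y_t\Gamma_t(\mathcal B)$. This gives the lower bound in (i), and then the density bound in (ii).

Next, $QW$ is independent of $PW$ and $\mathbb Ee^{t\ell(QS)}\le1$. Markov's inequality gives the upper bound in (i) and the rest of (ii).

It follows that w.h.p. $\Gamma_t(\mathcal B)\le e^{o(n)}\Pi_t(\mathcal B)$ for all $\mathcal B$. So, outside $\Gamma_t$-mass $e^{-n/2}$, all $\omega_j$ lie in $[2/L,L/2]$.

Multiply all $\omega_j$ by $1+u$. The log density of $\Gamma_t$ has derivative $nt(k/t+H(PS)-\|PS\|^2)$ at $u=0$, and second derivative $O(n)$. On each half of the set in (iii), one of the choices $u=\pm c\eta$ raises the density by a factor $e^{c'\eta^2n}$. Since the total mass is one, (iii) follows. ∎

## S-IV. WELLS AT THE CRITICAL TEMPERATURE

For $\mathcal B\subset\mathbb S$, define

$$Z_\beta(\mathcal B)=\int_{\mathcal B}e^{n\beta H(x)-n\beta^2/2}\,d\tau(x),\qquad f_\beta(\mathcal B)=\frac1n\log Z_\beta(\mathcal B).$$

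Under the planted law $\mathbb P_{\beta,y}$, the tensor $PW$ is shifted by $\beta\sqrt n\,y$. For any set $\mathcal B$ depending on $PW$, a change of measure gives

$$\mathbb EZ_\beta(\mathcal B)=\int\mathbb P_{\beta,y}(y\in\mathcal B)\,d\tau(y).\tag{12}$$

In particular, $Z_\beta(\mathbb S)\le n$ w.h.p. Put $\alpha_0=18^{-3}$, $\gamma=\alpha_0^2/25$, and

$$\phi(y)=f_{\lambda_c}(\mathcal C_{\alpha_0}(y)),\qquad \mathcal D(y)=\Big\{x:\max_i|x^i\cdot y^i|\ge\frac{\alpha_0}2\Big\}\setminus\mathcal C_{\alpha_0}(y).$$

Thus $\phi(y)$ measures the depth of the well around $y$, and $\mathcal D(y)$ surrounds that well. By symmetry, $\bar\phi(\beta)=\mathbb E_{\beta,y}\phi(y)$ does not depend on $y$.

**Lemma 3.** *(i) For $\beta\le\lambda_c$, $f_\beta(\mathbb S)\to0$ in mean and in probability.*

*(ii) For large $n$, $\mathbb P_{\lambda_c,y}\big(Z_{\lambda_c}(\mathcal D(y))>e^{-\gamma n}\big)\le e^{-\gamma n}$.*

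*(iii) Under $\mathbb P_{\beta,y}$, each tail of $\phi(y)-\bar\phi(\beta)$ beyond $s$ has probability at most $e^{-ns^2/9}$. Also $\bar\phi(\beta+u)\ge\bar\phi(\beta)+\alpha_0u$ for $u\ge0$.*

*(iv) $\liminf_n\bar\phi(\lambda_c)\ge0$.*

*Proof.* The Hamiltonian has $N=3n$ and $\xi=(\beta^2/3)q_1q_2q_3$. Part (i) follows from F1, F2, Jensen's inequality and concentration.

For (iii), $\phi(y)$ is $\lambda_c/\sqrt n$-Lipschitz in the noise. Strengthening the spike by $u$ raises $H$ by at least $\alpha_0u$ throughout the cap.

For (ii), the overlaps $q_i=x^i\cdot y^i$ have joint density at most $Cn^{3/2}e^{-n\sum q_i^2/2}$ under $\tau$. If $q_1q_2q_3<\alpha_0$ and $\lambda\le3$, then

$$\lambda^2q_1q_2q_3\le\tfrac12|q_1q_2q_3|^{2/3}\le\tfrac16\textstyle\sum_iq_i^2.$$

For a fixed set $\mathcal B$ we have $\mathbb E_{\lambda,y}Z_\lambda(\mathcal B)=\int_{\mathcal B}e^{n\lambda^2x\cdot y}d\tau$. Therefore

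$$\mathbb E_{\lambda,y}Z_\lambda(\mathbb S\setminus\mathcal C_{\alpha_0}(y))\le Cn^{3/2},\qquad \mathbb E_{\lambda,y}Z_\lambda(\mathcal D(y))\le Cn^{3/2}e^{-n\alpha_0^2/12}.\tag{13}$$

Markov's inequality proves (ii).

For (iv), take $\lambda\in(\lambda_c,3]$ and $b=\lambda^2/3$. Consider first the one-sphere model with $\xi(q)=bq^3$. Its partition function, divided by its mean, is the likelihood ratio of the corresponding planted model.

By F1 and concentration, this ratio is at most $e^{-cN}$ outside an event of probability $e^{-cN}$. Under the planted law, it is that small with probability at most $e^{-cN}$. Hence the relative entropy of the planted law, which is its expected log likelihood ratio, is at least $cN/2$.

Slice the sphere according to the overlap $q$ with the spike. A finite grid of slices suffices, because the normalized Hamiltonian has an $O(1)$ Lipschitz constant with Gaussian tails. It follows that, for some $q$,

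$$bq^3+\tfrac12\log(1-q^2)+F(\xi_q)>b/2,\qquad\xi_q(s)=b\big[(q^2+(1-q^2)s)^3-q^6\big].$$

In our three-sphere model under $\mathbb P_{\lambda,y}$, take the slice on which all three overlaps equal $q$. It gives the same expression, with the mixture $b[\prod_i(q^2+(1-q^2)s_i)-q^6]$ in place of $\xi_q$. By F2, $\liminf\mathbb E_{\lambda,y}f_\lambda(\mathbb S)>0$.

Concentration and (13) now give $f_\lambda(\mathcal C_{\alpha_0}(y))\ge0$ w.h.p. under $\mathbb P_{\lambda,y}$. Replacing $\lambda$ by $\lambda_c$, in both the spike and the exponent, changes this quantity by $O(\lambda-\lambda_c)$. Letting $\lambda\downarrow\lambda_c$ proves (iv). ∎

## S-V. PROOF OF THEOREM 1

Let $t<1$, and put

$$b=t(1-t),\qquad\beta(t)=\sqrt{t/(1-t)},\qquad\bar Y_t=e^{kn(\psi(t)-3/2)}.$$

By Lemma 2(i), parts (a) and (b) amount to comparing $Y_t$ with $\bar Y_t$.

*The noise average.* We have $\mathbb Ee^{t\ell(E)}=e^{-nb\|E\|^2/2}$. Let $G_1,G_2,G_3$ be the Gram matrices of $x_1,\dots,x_k$ in the three modes. Under $\tau^{\otimes k}$, their density is $n^{O(1)}\prod_i(\det G_i)^{(n-k-1)/2}$. Hence $\mathbb EY_t$ is a Laplace integral over a fixed compact set, with exponent

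$$\Phi=\sum_j\log\omega_j+\tfrac12\sum_i\log\det G_i-\tfrac b2\|PS\|^2.$$

Let $\mu_1,\dots,\mu_k$ be the squared singular values of the first unfolding of $PS$. Their sum is $\|PS\|^2$. By Oppenheim's inequality, their product is at least $\det G_1\det G_2\prod_j\omega_j^2$. Therefore

$$\Phi\le\tfrac12\sum_j(\log\mu_j-b\mu_j)+\tfrac12\log\det G_3\le k\big(\psi(t)-\tfrac32\big).$$

Equality forces $G_3=I$, by symmetry $G_1=G_2=I$, and then $\omega_j=b^{-1/2}$.

Fix $\eta>0$. Call a configuration *regular* if $|\omega_j-b^{-1/2}|\le\eta$ and $|x_j\cdot x_l|\le\eta$ for all $j$ and all $l\ne j$. By compactness and Markov's inequality, the other configurations contribute at most $e^{-\delta n}\bar Y_t$ to $Y_t$ w.h.p., for some $\delta>0$. On $\mathcal E$, regular configurations satisfy

$$Y_t\,d\Gamma_t=e^{O(\eta n)}\,\bar Y_t\prod_jd\omega_j\,Z_{\beta(t)}(dx_j).\tag{14}$$

*Part (a).* Here $\beta(t)\le\lambda_c$ and $b^{-1/2}\in[2,3)$. Lemma 3(i), F3 and concentration show that the regular configurations contribute $e^{O(\eta n)}\bar Y_t$ w.h.p. Since $\eta$ is arbitrary, $Y_t=e^{o(n)}\bar Y_t$, which proves (a).

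The same estimates give the following consequence. For $t\in[1/2,t_c]$ and $\zeta>0$ there is $\delta>0$ such that, w.h.p. and for all $\mathcal B\subset\mathbb S$,

$$\Gamma_t(\text{some }x_j\in\mathcal B)\le e^{\zeta n}Z_{\beta(t)}(\mathcal B)+e^{-\delta n}.\tag{15}$$

*Part (b).* Let $\beta>\lambda_c$ and $\mathcal B=\{y:\phi(y)\le n^{-1}\log n\}$. W.h.p. $\mathcal B=\mathbb S$, since $Z_{\lambda_c}(\mathbb S)\le n$. By (12) and Lemma 3(iii)–(iv), $\mathbb EZ_\beta(\mathcal B)$ is exponentially small. Hence so is $Z_\beta(\mathbb S)$, w.h.p.

Taking $\eta$ small in (14) proves the first claim. The second holds because $Y_1=e^{O(n)}$ on $\mathcal E$.

*Part (c).* Put $M_t=\langle P\Delta\rangle_t$. Gaussian integration by parts gives

$$\mathbb E\langle H(P\Delta)\rangle_t=t\,\mathbb E\langle\|P\Delta\|^2\rangle_t-t\,\mathbb E\|M_t\|^2.$$

Apply Lemma 2(ii)–(iii), with uniform integrability from Lemma 1(i). This yields

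$$t\,\mathbb E\|M_t\|^2=k/t-(1-t)\,\mathbb E\langle\|P\Delta\|^2\rangle_t+o(1).$$

At $t=1$ the right side tends to $k$. For $t\le t_c$, regular configurations carry all but a vanishing part of $\Gamma_t$, and hence of $\Pi_t$. So $\mathbb E\langle\|P\Delta\|^2\rangle_t\to k/b$, and the right side tends to $0$. ∎

## S-VI. PROOF OF THEOREM 2

The idea is that local moves almost conserve the depth of a well, while equilibrium requires deeper wells as $t$ increases.

Let $t_*=t_c-\eta$ and $s=\alpha_0\eta/3$, with $\eta$ fixed below. Write $\phi_c=\bar\phi(\lambda_c)$. Since $\beta(t_*)\le\lambda_c-\eta$, Lemma 3 gives $\bar\phi(\beta(t_*))\le\phi_c-3s$.

Let $\mathcal B_0,\mathcal B_1,\mathcal B_2$ consist of the parameters that lie outside $\mathcal L_0$ or have a surplus direction $y$ satisfying, respectively,

$$Z_{\lambda_c}(\mathcal D(y))>e^{-\gamma n},\qquad\phi(y)>\phi_c-2s,\qquad\phi(y)<\phi_c-s.$$

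Combine Lemma 3, (12), Markov's inequality, (15) and Lemma 2(ii). W.h.p.,

$$\Pi_{t_c}(\mathcal B_0)\le e^{-\gamma_0n},\qquad\Pi_{t_*}(\mathcal B_1)\le e^{-\delta n},\qquad\Pi_{t_c}(\mathcal B_2)\le e^{-\delta n}.\tag{16}$$

Here $\delta>0$ depends on $\eta$, but $\gamma_0\in(0,1)$ does not. Fix data satisfying (16) and $\mathcal E$. These conditions do not involve the run.

On $\mathcal L_0$ we have $|\ell|\le Cn$. By Lemma 1(i), $\log z_R$ is $Cn$-Lipschitz on $[1/2,1]$. Hence

$$\Pi_t(\mathcal B_0)\le2e^{(C\eta-\gamma_0)n}\qquad\text{for all }t\in[t_*,t_c].$$

Let $m_*$ be the first index with $t_{m_*}=t_*$. Let $\mathcal G$ be the event that all later moves are $c$-local and (6) fails. We must show $\mathbb P(\mathcal G)\le e^{-cn}$.

Suppose that $\mathcal G$ holds and that $m\ge m_*$ is the first index with $\theta_m\in\mathcal B_0$. The states with indices in $[m_*,m)$ lie in $\mathcal L_0$, so $\hat z(t_m)\ge e^{-(c+C\eta)n}z_R(t_m)$. By (5) and a union bound over $m$,

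$$\mathbb P(\mathcal G,\ \theta_m\in\mathcal B_0\text{ for some }m\ge m_*)\le4e^{(2c+2C\eta-\gamma_0)n}.$$

Fix $\eta$ so that $t_*>1/2$, $2C\eta\le\gamma_0/2$ and $s\le\gamma/2$. By (5) and (16), each of the events $\mathcal G\cap\{\theta_{m_*}\in\mathcal B_1\}$ and $\mathcal G\cap\{\theta_N\in\mathcal B_2\}$ has probability at most $e^{(c-\delta)n}$. For small $c$, the three bounds sum to at most $e^{-cn}$. It remains to show that these three events cover $\mathcal G$.

Consider a $c$-local move between two states outside $\mathcal B_0$. On $\mathcal L_0$, the unit vectors of surplus terms have projections of length at least $4/L^2$ on $U_i^\perp$. Those of the other terms have projections of length $O(\epsilon)$.

For small $c$, each new surplus direction $y'$ therefore has a factor within distance $\alpha_0/2$, up to sign, of the same factor of an old surplus direction $y$. Every $x\in\mathcal C_{\alpha_0}(y')$ has $|x^i\cdot y'^i|\ge\alpha_0$ in all three modes. Hence

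$$\mathcal C_{\alpha_0}(y')\subset\mathcal C_{\alpha_0}(y)\cup\mathcal D(y),\qquad e^{n\phi(y')}\le e^{n\phi(y)}+e^{-\gamma n}.$$

Suppose now that $\mathcal G$ holds, that $\theta_{m_*}\notin\mathcal B_1$, and that $\mathcal B_0$ is avoided from $m_*$ on. Then every final surplus direction $y$ satisfies

$$e^{n\phi(y)}\le e^{n(\phi_c-2s)}+e^{(c-\gamma)n}<e^{n(\phi_c-s)}.$$

The last inequality holds for $c<\gamma/2$ and large $n$, by Lemma 3(iv). Thus $\theta_N\in\mathcal B_2$. ∎

## S-VII. PROOF OF THEOREM 3

Now $k=1$ and $t=1$, and we omit these subscripts.

### A. The posterior is carried by heavy caps

**Lemma 4.** *Let $\alpha=1/(128L^4)$. For each $\zeta>0$ there is $\delta>0$ such that w.h.p.:*

*(i) $\Gamma\{x:\Gamma(\mathcal C_\alpha(x))<e^{-\zeta n}\}\le e^{-\delta n}$;*

*(ii) $\Pi(\mathcal B)\le e^{\zeta n}\Gamma(\mathcal B)+e^{-\delta n}$ simultaneously for all $\mathcal B\subset\mathbb S$.*

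*Proof.* (i) By Lemma 2(iii), it suffices to bound the part $\mathcal B$ of this set on which $\omega^2-\omega H(x)\ge1/2$. Suppose that $\mathcal E$ holds and $\Gamma(\mathcal B)\ge e^{-\delta n}$, with $\delta\le\zeta/2$. Let $\nu=\Gamma(\cdot\,|\mathcal B)$. Two independent samples from $\nu$ have $x\cdot x'\ge\alpha$ with probability at most $e^{-\zeta n/2}$.

Let $Y'$ be the value of $Y$ at the noise $\sqrt{1-s^2}\,PW+sG$, where $G$ is an independent standard Gaussian tensor. The definition of $\mathcal B$ gives

$$Y'/Y\ge e^{n(s^2/4-Cs^4-\delta)}J,\qquad J=\int e^{s\sqrt n\,\omega\,G\cdot x-ns^2\omega^2/2}\,d\nu.$$

We have $\mathbb E_GJ=1$. If $s^2L^2\le\zeta/2$, then $\mathbb E_GJ^2\le2e^{ns^2L^2\alpha}$. By the Paley–Zygmund inequality, $J\ge1/2$ with probability at least $e^{-ns^2L^2\alpha}/8$.

The function $\log Y'$ is $sL\sqrt n$-Lipschitz in $G$. Concentration therefore gives

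$$\mathbb E_G\log Y'-\log Y\ge n\big(s^2/4-s^2L^2\sqrt{2\alpha}-Cs^4-\delta\big)-O(\sqrt n).$$

Since $L^2\sqrt{2\alpha}=1/8$, the right side exceeds $ns^2/16$ if $s$, and then $\delta$, are small. Over the noise, the left side has mean zero and variance $O(n)$. So the supposition has vanishing probability.

(ii) On $\mathcal E$, the bound $\|QS\|\le\eta$ implies $\ell(QS)\le C\eta n$. By Lemma 2(ii), it suffices to show that $\int_{\|QS\|>\eta}e^{\ell(QS)}d\tilde\Gamma$ is exponentially small w.h.p., for each fixed $\eta>0$.

Draw $\lceil e^{2\zeta'n}\rceil$ independent directions $y_i$ from $\Gamma$. By (i), w.h.p. their caps $\mathcal C_\alpha(y_i)$ cover all but an exponentially small part of $\Gamma$. The tensor $QW$ is independent of $PW$ and of these directions. So, by Markov's inequality, the uncovered part contributes an exponentially small amount. A union bound also gives $\|P_{y_i}QW\|\le3\sqrt{\zeta'n}$ for all $i$, w.h.p.

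The restriction of $P_y$ to the range of $P_x$ is a tensor product of three maps, and its smallest singular value is $|x\cdot y|$. Hence, if $x\in\mathcal C_\alpha(y_i)$ and $\|QS\|>\eta$,

$$\ell(P_{y_i}QS)\le n\big(6L\sqrt{\zeta'}-\alpha^2\eta^2/2\big)\le-n\alpha^2\eta^2/4$$

for small $\zeta'$. The remaining factor $e^{\ell((1-P_{y_i})QS)}$ has conditional mean one. Assign each covered $x$ to its first cap and apply Markov's inequality. ∎

### B. Moving a well

The next lemma adapts Subag's uniform concentration argument [11].

**Lemma 5.** *Fix $a,\zeta\in(0,1)$. W.h.p., for every $\beta\in[0,L]$ and $y\in\mathbb S$ there are $q\in[a/2,1]$ and $m\in\mathcal C_{a/2}(y)$ such that, for all $m',y'\in\mathbb S$,*

$$f_\beta\big(\mathcal C_{q\,m'\cdot y'-\zeta}(y')\big)\ge f_\beta(\mathcal C_a(y))+\beta q\big(H(m')-H(m)\big)-\zeta.\tag{17}$$

*Proof.* Work on $\mathcal E$, and round $\beta$ to a multiple of $1/n$ at a cost $O(1/n)$. Let $N$ be a large fixed integer. Let $\mathcal M$ consist of the tensors $qm$, where $q\in\{0,1/N,\dots,1\}$ and the factors of $m$ range over $1/N$-nets. Then $|\mathcal M|\le(N+1)(3N)^{3n}$.

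For $M\in\mathcal M$, let $\mathcal A(M)$ be the set of $(x_1,\dots,x_N)\in\mathbb S^N$ for which the Gram matrix of the tensors $x_l-M$ has operator norm at most $C_*$. Here $C_*$ is a large absolute constant. When $\mathcal A(M)$ has positive measure, put

$$\Psi(M)=\frac1{nN}\log Z_\beta^{\otimes N}(\mathcal A(M))-\beta H(M).$$

On $\mathcal A(M)$ we have $\|\sum_l(x_l-M)\|^2\le C_*N$. So $\Psi(M)$ is $L\sqrt{C_*/(nN)}$-Lipschitz in the noise, and it deviates from its mean by $N^{-1/3}$ with probability at most $2e^{-cnN^{1/3}}$. The mean does not depend on the direction $m$. For large $N$, a union bound shows that w.h.p., for all rounded $\beta$,

$$|\Psi(qm)-\Psi(qm'')|\le2N^{-1/3}\qquad(qm,\ qm''\in\mathcal M).\tag{18}$$

Color each pair of points of $\mathbb S$ by its three overlaps, rounded to multiples of $1/N$. By Ramsey's theorem there is $N'$, depending only on $N$, such that any $N'$ points contain a monochromatic $N$-set. Hence $N$ independent samples from any law are monochromatic with probability at least $\binom{N'}N^{-1}$.

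For a monochromatic tuple, let $M_0$ be the tensor product of its three modewise averages. The numbers $x_l\cdot x_{l'}$ for $l\ne l'$, $x_l\cdot M_0$ and $\|M_0\|^2$ all agree up to $O(1/N)$. If $M\in\mathcal M$ is within $O(1/N)$ of $M_0$, the Gram matrix of the $x_l-M$ thus has off-diagonal entries $O(1/N)$. So the tuple lies in $\mathcal A(M)$.

Apply this to the normalized restriction of $Z_\beta$ to $\mathcal C_a(y)$. By the pigeonhole principle, some $M=qm\in\mathcal M$ satisfies

$$f_\beta(\mathcal C_a(y))\le\beta qH(m)+\Psi(M)+O(N^{-1}\log N)+o(1),\tag{19}$$

and $\mathcal A(M)$ contains a tuple from the cap. Averaging over that tuple gives $M\cdot y\ge a-\sqrt{C_*/N}\ge a/2$. Hence $q\ge a/2$ and $m\cdot y\ge a/2$.

Finally, let $m''$ be a net point near $m'$, and let $\mathcal C'$ be the cap on the left of (17). A tuple in $\mathcal A(qm'')$ has $\sum_l((x_l-qm'')\cdot y')^2\le C_*$. So at most $N_0=\lceil4C_*/\zeta^2\rceil$ of its points lie outside $\mathcal C'$, and

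$$Z_\beta^{\otimes N}(\mathcal A(qm''))\le2^NZ_\beta(\mathcal C')^{N-N_0}e^{5LnN_0}.$$

The right side of (17) is bounded independently of $N$ and $n$. Combining the last display with (18) and (19) proves (17) for large $N$. ∎

Call $y$ *$(a,\zeta)$-good* if some $m\in\mathcal C_a(y)$ has $H(m)\ge\max_{\mathbb S}H-\zeta$. For fixed $a$ and $\zeta$, two consequences hold w.h.p.

**(G1)** If $\Gamma(\mathcal C_a(y))\ge e^{-\zeta n}$, then $y$ is $(a/2,4L\zeta/a)$-good.

Indeed, conditioning on $\omega$ gives some $\beta\in[1/L,L]$ with $f_\beta(\mathcal C_a(y))\ge f_\beta(\mathbb S)-\zeta$. Now apply (17) with $m'$ a maximizer of $H$.

**(G2)** If $y'$ is $(a,\zeta)$-good and $\zeta\le a':=a\alpha_0/4$, then $Z_{\lambda_c}(\mathcal C_{a'}(y'))\ge e^{-5\zeta n}$.

Indeed, by (12) and Lemma 3, $Z_{\lambda_c}(\phi<-\zeta)$ is exponentially small, whereas $Z_{\lambda_c}(\mathbb S)$ is not. So some $y$ has $\phi(y)\ge-\zeta$. Apply (17) to its cap $\mathcal C_{\alpha_0}(y)$, with $m'$ a witness that $y'$ is good.

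### C. Good points solve tensor PCA

**Lemma 6.** *Under Assumption H, for each $a\in(0,1)$ there is $\zeta>0$ such that any procedure running in time $e^{\zeta n}$, given the data and the true factors, returns an $(a,\zeta)$-good point with probability $o(1)$.*

*Proof.* Let $a'=a\alpha_0/4$, $\Lambda=11/a'$ and $\zeta\le a'$. Suppose that the success probability is bounded below along a subsequence.

The procedure can be applied to any $n\times n\times n$ input tensor: draw true factors, use the input as $PW$, and fill the rest of $W$ with fresh noise. We also rotate the three input modes at random and undo the rotations on the output $y$.

By (12) and (G2), on the input $G'+\lambda_c\sqrt n\,x_*$ the output satisfies $y\cdot x_*\ge a'$ with probability at least $p:=e^{-6\zeta n}$. Because of the random rotations, this holds for every fixed $x_*$. Let $g(G')\in[0,1]$ be the conditional probability of this event given the noise $G'$.

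Given $\mathbf Y=G+\Lambda\sqrt n\,x_*$, apply the procedure to $\rho\mathbf Y+\sqrt{1-\rho^2}\,G''$, where $\rho=\lambda_c/\Lambda\le1/2$ and $G''$ is fresh noise. Let $f(G)$ be the indicator that the conditional success probability given $G$ is below $p^2/n$. By F4,

$$(p^2/n)\,\mathbb Ef\ge\mathbb E[f(G)g(G')]\ge(\mathbb Ef)^2p^2.$$

Hence $\mathbb Ef\le1/n$. So w.h.p. one of $\lceil n^2/p^2\rceil$ repetitions returns $y$ with $\mathbf Y\cdot y\ge(\Lambda a'-5)\sqrt n=6\sqrt n$. Without a spike, w.h.p. no $y$ has $\mathbf Y\cdot y>5\sqrt n$.

This test takes time at most $e^{14\zeta n}$. Since $\Lambda$ does not depend on $\zeta$, a small $\zeta$ contradicts Assumption H. ∎

### D. Completion of the proof

*Parts (b) and (c).* Take $\zeta$ from Lemma 6 with $a=\alpha/2$. Let $\mathcal B$ be the set of parameters that lie outside $\mathcal L$ or whose surplus direction is not $(a,\zeta)$-good. By Lemma 4 and (G1), $\Pi$ gives this set mass at most $e^{-\delta n}$ w.h.p., for some $\delta>0$.

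The surplus direction is computable from $\theta$ and the true factors. So, for $c<\zeta$, Lemma 6 shows that the output lies in $\mathcal B$ w.h.p.

In case (b), identity (5) bounds the probability of $\{\theta\in\mathcal B,\ \hat z\ge e^{-cn}z_R(1)\}$ by $e^{(c-\delta)n}+o(1)$. In case (c), $\mathrm{KL}(\nu\|\Pi)\ge\nu(\mathcal B)\delta n-\log2$. Both claims follow for $c<\delta/2$.

*Part (a).* Let $\eta$ be a small constant depending only on $r$. Suppose that, along a subsequence, the algorithm has error at most $\eta^{3/2}$ with probability at least $1-\eta^{3/2}$. Knowing the true factors, we obtain an equally accurate estimate $\hat\Theta$ of $\Theta(W)=\log\int e^{\ell(\Delta)}d\pi$. We will use it to find a good point.

Put $M=\langle P\Delta\rangle$. By Lemma 1(i), $\|M\|\le C$ on $\mathcal E$. By Theorem 1(c) and uniform integrability, the event $\mathcal E\cap\{\|M\|\ge1/2\}$ has probability at least a constant $p_0>0$. Work on this event.

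For a standard Gaussian $G$ in the range of $P$, define

$$W'=W+\frac{\eta}{\sqrt n}G-\Big(1-\sqrt{1-\eta^2/n}\Big)PW.$$

Unconditionally, $W'$ has the same law as $W$. We have $\Theta(W')-\Theta(W)=\log\langle e^\Xi\rangle$, where (7) gives $\Xi=\eta\,G\cdot P\Delta+O(\eta^2\|\Delta\|)$.

By Jensen's inequality and Lemma 1(i), this difference is at least $\eta\,G\cdot M-C\eta^2$, and its mean over $G$ is at most $C\eta^2$. Hence

$$\mathbb E_G\big|\Theta(W')-\Theta(W)-\eta\,G\cdot M\big|\le C\eta^2.\tag{20}$$

Let $\chi$ be the sign of $\hat\Theta(W')-\hat\Theta(W)$. By Markov's inequality, outside a set of data of probability $2\eta\le p_0/2$, the conditional probability that either estimate is inaccurate is at most $\sqrt\eta$. By (20), the remainder exceeds $\eta^{3/2}$ with probability at most $C\sqrt\eta$. Also $|\eta\,G\cdot M|\le3\eta^{3/2}$ with probability at most $C\sqrt\eta$.

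Thus $\chi=\mathrm{sign}(G\cdot M)$ with conditional probability at least $1-C\sqrt\eta$. Bessel's inequality gives

$$\Big\|\sqrt{\pi/2}\;\mathbb E[\chi G\mid W]-M/\|M\|\Big\|\le C\eta^{1/4}.$$

Averaging $n^4$ independent copies of $\sqrt{\pi/2}\,\chi G$ therefore yields, w.h.p., a tensor $\hat M$ within $C\eta^{1/4}$ of $M/\|M\|$.

We can maximize $\hat M\cdot y$ over $y\in\mathbb S$ up to $O(\eta)$ in polynomial time. In each unfolding, discard the singular values below $\eta$. This changes every $\hat M\cdot y$ by $O(\eta)$ and leaves spaces of dimension $O(\eta^{-2})$, which we search over a net. Let $y$ be the result.

Since $M=\langle\omega x\mathbf 1_{\mathcal L}\rangle+o(1)$, we have

$$1/4\le\|M\|^2\le L\max_{x\in\mathbb S}M\cdot x+o(1).$$

For small $\eta$, it follows that $M\cdot y\ge1/(6L)$. On the other hand, $M\cdot y\le La+L\,\Pi(\mathcal C_a(y))+o(1)$. With $a=1/(13L^2)$, this gives $\Pi(\mathcal C_a(y))\ge a$.

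By Lemma 4(ii) and (G1), for every fixed $\zeta>0$ the point $y$ is $(a/2,\zeta)$-good with probability at least $p_0/3$. The procedure makes only polynomially many calls to the algorithm. For sufficiently small $c\le\eta^{3/2}$, this contradicts Lemma 6. ∎
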